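# Global Optimization through High-Resolution Sampling: A Short Proof by Entropy Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortild, Delplancke, Oudjane and Peypouquet proved that the best of $N$ approximate Gibbs samples nearly minimizes a smooth nonconvex function with high probability. We prove their theorem in a few lines from the entropy inequality, itself a single application of Jensen's inequality. The argument needs weaker hypotheses: for tolerance $\varepsilon$ and failure probability $\delta$, the sampling error may be $1/6$ in place of $\varepsilon^2/18$, and $\log_2(1/\delta)$ samples replace $18\log(1/\delta)/\varepsilon^2$. The same inequality provides an explicit admissible temperature. It also leads to a short proof of the convergence of their high-resolution sampler, with the constants they state.

## 1 Introduction

At low temperature, the Gibbs measure of a potential $U\colon\mathbb R^d\to\mathbb R$ puts most of its mass where $U$ is nearly minimal. To look for a point

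$$x^*\in\operatorname*{argmin}_{x\in\mathbb R^d}U(x),$$

one may therefore draw several approximate samples from this measure and keep the best. The main theorem of Cortild et al. (2025, Theorem 3.1) makes this quantitative for any sampler that is accurate in Kullback-Leibler divergence. They also supply such a sampler, by discretizing a high-resolution Langevin dynamics closely related to that of Li et al. (2022).

Their proof of the optimization theorem splits $1-e^{-(U-\min U)}$ into four terms, which are treated by smoothness and by the inequalities of Jensen, Pinsker and McDiarmid. Related analyses also estimate the difference between an average under the sampler and the same average under the Gibbs measure. Raginsky et al. (2017) do so through the Wasserstein distance. Choi and Wang (2023) add a sampling error to a Gibbs tail bound. Naldi et al. (2026) use a weighted Pinsker inequality and an exponential moment estimate under dissipativity. For the best of $N$ samples, however, this difference need not be small. It is enough that each sample succeeds with probability $1/2$.

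Their analysis of the sampler follows Vempala and Wibisono (2019). It derives a Fokker-Planck equation with conditional drift, differentiates the divergence along it, and controls moments by optimal couplings and Talagrand's inequality. Lv et al. (2026) have since studied the same scheme by hypocoercivity and Girsanov's theorem. Their guarantee is in total variation, so it does not give the Kullback-Leibler estimate considered here.

### 1.1 Contribution

1. We prove the optimization theorem by applying the entropy inequality to the indicator of the failure event (Theorem 3.1). This removes the four-term decomposition, Pinsker's inequality and McDiarmid's inequality. A second test function gives an explicit temperature (Proposition 3.3), with no appeal to the Wasserstein asymptotics that define the original one.
2. We prove the sampling theorem by the same duality (Theorem 4.3). Only bounded test functions are propagated in time, so the density of the scheme is never differentiated and no optimal transport is used.

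No result of Cortild et al. (2025) is assumed. The tools are known, and are credited where they appear.

### 1.2 Structure

Section 2 fixes the setting and recalls the entropy inequality. Section 3 contains the whole proof of the main theorem. Section 4 treats the sampler and combines the two results, and Section 5 concludes. The proofs concerning the sampler are in Appendix A.

## 2 Notation and Assumptions

We keep only the following part of the standing assumptions of Cortild et al. (2025):

- $U$ is of class $C^2$ and $\nabla U$ is $L$-Lipschitz.
- $e^{-a_0U}$ is integrable for some $a_0>0$.
- $U$ attains its minimum $U^*$.

Set $V=U-U^*$. The gradient vanishes at any global minimizer $x^*$, so

$$0\le V(x)\le \frac L2\|x-x^*\|^2. \tag{1}$$

For $a\ge a_0$ and $b>0$, define probability measures on $\mathbb R^d$ and $\mathbb R^{2d}$ by

$$\mu^a\propto e^{-aU},\qquad \mu^{a,b}\propto e^{-H},\qquad H(x,y)=aU(x)+\frac b2\|y\|^2.$$

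We write $\nu(f)=\int f\,d\nu$, and $\mathcal W_2$ for the Wasserstein-2 distance. If $\nu$ has density $\phi$ with respect to $\mu$, then $\mathrm{KL}(\nu\|\mu)=\nu(\log\phi)$; otherwise the divergence is infinite. We say that $\mu$ satisfies a **log-Sobolev inequality** with constant $\rho>0$ if

$$2\rho\,\mathrm{KL}(\nu\|\mu)\le \mathrm{Fi}(\nu\|\mu):=\nu\big(\|\nabla\log\phi\|^2\big)$$

whenever $\phi$ is positive and $C^1$. This property is needed only in Section 4.

**Lemma 2.1 (Entropy Inequality).** *For probability measures $\mu,\nu$ and a measurable function $f$ bounded from below,*

$$\nu(f)\le \mathrm{KL}(\nu\|\mu)+\log\mu(e^f).$$

*Proof.* We may assume that the right-hand side is finite. By Jensen's inequality,

$$\nu(f)-\mathrm{KL}(\nu\|\mu)=\nu\big(\log(e^f/\phi)\big)\le\log\nu(e^f/\phi)\le\log\mu(e^f).\qquad\square$$

For the sampler we also use that this classical inequality is sharp. The Donsker-Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) states that

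$$\mathrm{KL}(\nu\|\mu)=\sup_f\big\{\nu(f)-\log\mu(e^f)\big\}, \tag{2}$$

where $f$ ranges over bounded measurable functions. One may restrict to $f\in C_c^\infty$, because every bounded measurable function is a $(\mu+\nu)$-almost everywhere limit of a uniformly bounded sequence in $C_c^\infty$.

## 3 Optimization

Suppose that an oracle produces samples from a law $\tilde\mu$ on $\mathbb R^d$.

> **Algorithm 1** (Cortild et al., 2025).
> 1. Draw $\tilde X^{(1)},\dots,\tilde X^{(N)}$ independently from $\tilde\mu$.
> 2. Return a sample $\tilde X$ at which $U$ is smallest.

The original theorem expresses the inverse temperature $a$ in terms of a constant $C$ such that

$$\mathcal W_2(\mu^a,\mu^*)\le C a^{-1/4}, \tag{3}$$

where $\mu^*$ is a probability measure carried by the global minimizers. Cortild et al. (2025) obtain such a constant from Hasenpflug et al. (2024), under further assumptions on $U$. Here (3) serves only to say what $C$ means. Proposition 3.3 does without it.

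**Theorem 3.1.** *Let $\varepsilon>0$ and $\delta\in(0,1)$, and let $C$ satisfy (3). Suppose that*

$$a\ge\max\Big(a_0,\frac{9C^4L^2}{\varepsilon^2}\Big),\qquad \mathrm{KL}(\tilde\mu\|\mu^a)\le\frac16,\qquad N\ge\log_2\frac1\delta.$$

*Then the output of Algorithm 1 satisfies $\mathbb P\big(U(\tilde X)-U^*\ge\varepsilon\big)\le\delta$.*

**Remark 3.2.** This contains Theorem 3.1 of Cortild et al. (2025). That theorem has the same conclusion and the same condition on $a$. It assumes $\varepsilon<1/2$, $\mathrm{KL}(\tilde\mu\|\mu^a)\le\varepsilon^2/18$ and $N\ge18\log(1/\delta)/\varepsilon^2$, which imply our other two conditions.

*Proof.* Integrating (1) against couplings of $\mu^a$ and $\mu^*$ gives

$$\mu^a(V)\le\frac L2\,\mathcal W_2^2(\mu^a,\mu^*)\le\frac{LC^2}{2\sqrt a}\le\frac\varepsilon6.$$

Let $f$ be the indicator of $\{V\ge\varepsilon\}$. Then $e^f\le1+2V/\varepsilon$, so Lemma 2.1 yields

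$$\tilde\mu(V\ge\varepsilon)\le\frac16+\log\Big(1+\frac13\Big)\le\frac12.$$

The algorithm fails only if all $N$ samples lie in $\{V\ge\varepsilon\}$, which has probability at most $2^{-N}\le\delta$. $\square$

The first display and the use of independence are taken from the original proof. The second display replaces everything in between. Applying Lemma 2.1 to an indicator is a standard device in the study of particle systems (Kipnis and Landim, 1999, Appendix 1).

A different test function removes the need for (3). Define

$$R=\frac{L}{2\pi}\Big(\int_{\mathbb R^d}e^{-a_0V}dx\Big)^{2/d}.$$

**Proposition 3.3.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Under the standing assumptions alone, the conclusion of Theorem 3.1 holds whenever*

$$a\ge\max\Big(2a_0,\frac{8d}{\varepsilon}\log\Big(e+\frac{8dR}{\varepsilon}\Big)\Big),\qquad \mathrm{KL}(\tilde\mu\|\mu^a)\le d,\qquad N\ge\log_2\frac1\delta.$$

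*Proof.* By (1), $\int e^{-aV}dx\ge(2\pi/(aL))^{d/2}$. Since $a/2\ge a_0$, it follows that $\mu^a(e^{aV/2})\le(aR)^{d/2}$. The condition on $a$ gives $a\ge 8d/\varepsilon$ and

$$\log(aR)=\log\frac{a\varepsilon}{8d}+\log\frac{8dR}{\varepsilon}\le\frac{a\varepsilon}{4d}.$$

Lemma 2.1 with $f=aV/2$ therefore yields

$$\tilde\mu(V)\le\frac{2d}{a}+\frac da\log(aR)\le\frac\varepsilon2.$$

By Markov's inequality $\tilde\mu(V\ge\varepsilon)\le1/2$, and we conclude as before. $\square$

**Remark 3.4.** For $\varepsilon<1/2$, this threshold is at most $(a_0+4d+64d^2R)/\varepsilon^2$. Thus even the existence of an admissible threshold of order $\varepsilon^{-2}$ does not rest on Hasenpflug et al. (2024). The Gaussian lower bound on $\int e^{-aV}dx$ is the one used by Raginsky et al. (2017, Proposition 11). Inverse temperatures of order $d/\varepsilon$, up to logarithms, appear there and in Naldi et al. (2026). A tail bound involving the same integral as $R$ appears in Choi and Wang (2023, Theorem 8).

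## 4 High-Resolution Langevin

### 4.1 Continuous-Time Study

We turn to the oracle. Fix $a\ge a_0$ and positive parameters with

$$\beta=a\sigma_x^2,\qquad \alpha=b\sigma_y^2,\qquad \gamma=a/b.$$

For the rest of the paper, assume that $\mu:=\mu^{a,b}$ satisfies a log-Sobolev inequality with constant $\rho$. If $\mu^a$ satisfies one with constant $\rho_a$, tensorization allows $\rho=\min(\rho_a,b)$. Set

$$m=\min(\sigma_x^2,\sigma_y^2),\qquad\theta=\rho m.$$

The high-resolution Langevin dynamics is

$$\begin{cases}dX_t=(-\beta\nabla U(X_t)+Y_t)\,dt+\sqrt2\,\sigma_x\,dW^x_t,\\ dY_t=(-\gamma\nabla U(X_t)-\alpha Y_t)\,dt+\sqrt2\,\sigma_y\,dW^y_t,\end{cases} \tag{4}$$

where $W=(W^x,W^y)$ is a standard Brownian motion independent of the initial condition. With $Z=(X,Y)$, this is the case $\eta=0$ of

$$dZ_t=(-M\nabla H(Z_t)+\eta_t)\,dt+\sqrt{2D}\,dW_t, \tag{5}$$

where

$$M=\begin{pmatrix}\sigma_x^2I_d&-b^{-1}I_d\\ b^{-1}I_d&\sigma_y^2I_d\end{pmatrix},\qquad D=\frac{M+M^\top}{2}\succeq mI_{2d}.$$

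Allowing a drift error $\eta$ lets one estimate cover both the dynamics and its discretization. It is proved in Appendix A.1.

**Proposition 4.1.** *Let $Z$ satisfy (5) on $[0,h]$, with $\eta$ progressively measurable and square integrable, and let $\mu_t$ be the law of $Z_t$. For every $p>1$,*

$$\mathrm{KL}(\mu_h\|\mu)\le\frac{p}{1+(p-1)e^{2\theta h}}\,\mathrm{KL}(\mu_0\|\mu)+\frac p{4m}\int_0^h\mathbb E\|\eta_t\|^2dt.$$

**Remark 4.2.** Taking $\eta=0$ and $p\to\infty$ gives the decay factor $e^{-2\theta h}$ of Cortild et al. (2025, Theorem 4.2). The case $\eta=0$ combines the hypercontractivity computation of Gross (1975) with the duality argument of Salez (2026). We absorb $\eta$ by the logarithmic transform familiar from stochastic control (cf. Boué and Dupuis, 1998). Hypercontractivity has also been used for Rényi bounds on Langevin methods (Vempala and Wibisono, 2019; Chewi et al., 2022).

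### 4.2 Discrete-Time Study

The sampler freezes the gradient in (4) on each interval $[kh,(k+1)h]$:

$$\begin{cases}d\tilde X_t=(-\beta\nabla U(\tilde X_{kh})+\tilde Y_t)\,dt+\sqrt2\,\sigma_x\,dW^x_t,\\ d\tilde Y_t=(-\gamma\nabla U(\tilde X_{kh})-\alpha\tilde Y_t)\,dt+\sqrt2\,\sigma_y\,dW^y_t.\end{cases} \tag{6}$$

Each step solves a linear equation, so it amounts to one Gaussian draw. This is Algorithm 2 of Cortild et al. (2025). Let $\tilde\mu_t$ be the law of $(\tilde X_t,\tilde Y_t)$. We use the constants of their Appendix C.3, rewritten with the identity $a^2(\sigma_x^4+b^{-2})=\beta^2+\gamma^2$:

$$\tau=\frac{(\beta^2+\gamma^2)L^2}{2m},\qquad A=12+4(\beta^2+\gamma^2)L^2,$$

$$B=2\sigma_x^2+3\sigma_y^2+\frac{12}b+\frac{4(\beta^2+\gamma^2)L}a,\qquad \hat B=2\tau Bd.$$

**Theorem 4.3.** *If $0<h\le h_0:=\min\big(1,\,1/\theta,\,\sqrt{\theta\rho/(8\tau A)}\big)$, then*

$$\mathrm{KL}(\tilde\mu_h\|\mu)\le e^{-\theta h/2}\,\mathrm{KL}(\tilde\mu_0\|\mu)+\frac{\hat Bh^2}4, \tag{7}$$

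*and, for every $K\ge1$,*

$$\mathrm{KL}(\tilde\mu_{Kh}\|\mu)\le e^{-\theta Kh/2}\,\mathrm{KL}(\tilde\mu_0\|\mu)+\frac{3\hat Bh}{4\theta}. \tag{8}$$

This is the explicit form of their Theorem 4.3, with the error in (7) smaller by a factor of four. The proof is in Appendix A.2. Combining it with Section 3 gives the guarantee for the complete method.

**Corollary 4.4.** *Let $a$ and $N$ be as in Theorem 3.1 or Proposition 3.3. Suppose that $\mathrm{KL}(\tilde\mu_0\|\mu)<\infty$ and*

$$h\le\min\Big(h_0,\frac{\theta}{9\hat B}\Big),\qquad K\ge\frac2{\theta h}\log\big(1+12\,\mathrm{KL}(\tilde\mu_0\|\mu)\big).$$

*Then Algorithm 1, applied to $N$ independent copies of $\tilde X_{Kh}$, satisfies $\mathbb P(U(\tilde X)-U^*\ge\varepsilon)\le\delta$.*

*Proof.* Both terms on the right of (8) are at most $1/12$. By (2), passing to the first marginal does not increase the divergence. The oracle thus has error at most $1/6$. $\square$

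**Remark 4.5.** The proof only uses that the right-hand side of (8) is at most $1/6$. Corollary 4.5 of Cortild et al. (2025) chooses $h$ and $K$ to bring it below $\varepsilon^2/18$, and so follows as well. At the same temperature, a factor of order $\varepsilon^{-2}$ is saved in each of $K$ and $N$. The cost still depends on $\varepsilon$ through $a$ and $\rho$.

## 5 Conclusions

The optimization theorem only requires each sample to succeed with probability $1/2$, and the entropy inequality gives this in one line. With other test functions, the same inequality gives an explicit temperature, the moment bound for the sampler and, together with Gross's computation, its contraction.

### 5.1 Open Questions

1. Proposition 4.1 degenerates as $\sigma_x\to0$, because it draws no benefit from the antisymmetric part of $M$. Can a dual argument of this kind detect acceleration?
2. Does the argument extend, with comparable brevity, to a temperature that changes along the iterations?

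## A Deferred Proofs

We begin with a moment bound. It rests on the sub-Gaussianity of the score of a log-smooth measure (Negrea, 2022; Altschuler and Chewi, 2024). Zhang et al. (2026, Lemma 6.1) combine this with the entropy inequality in the same way.

**Lemma A.1.** *Let $G(x,y)=\big(\sqrt{a/L}\,\nabla U(x),\sqrt b\,y\big)$. For every probability measure $\nu$ on $\mathbb R^{2d}$,*

$$\nu(\|G\|^2)\le4\,\mathrm{KL}(\nu\|\mu)+3d.$$

*In particular, $\nabla H\in L^2(\mu)$.*

*Proof.* Given $w=(w_1,w_2)\in\mathbb R^{2d}$, put $v=(w_1/\sqrt{aL},\,w_2/\sqrt b)$. Smoothness gives

$$\langle w,G(z)\rangle-H(z)\le\tfrac12\|w\|^2-H(z-v).$$

Exponentiating and integrating in $z$, we get $\mu(e^{\langle w,G\rangle})\le e^{\|w\|^2/2}$. Averaging over $w\sim\mathcal N(0,\frac12I_{2d})$ gives $\mu(e^{\|G\|^2/4})\le2^d$. Now apply Lemma 2.1 to $f=\|G\|^2/4$ and use $4\log2\le3$. $\square$

### A.1 Proof of Proposition 4.1

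The generator of (4) is

$$\mathcal L\varphi=-\langle M\nabla H,\nabla\varphi\rangle+\operatorname{tr}(D\nabla^2\varphi)=e^{H}\,\nabla\cdot\big(e^{-H}M^\top\nabla\varphi\big).$$

Since $\nabla H\in L^1(\mu)$, the divergence form shows that $\mu(\mathcal L\varphi)=0$ for every $\varphi\in C_b^2$.

We use one regularity fact. For a Lipschitz drift, a constant positive definite $D$ and $g_0\in C_b^\infty$, the equation $\partial_tg_t=\mathcal Lg_t$ has a classical solution with $g_t$, $\nabla g_t$ and $\nabla^2g_t$ bounded on $[0,h]\times\mathbb R^{2d}$ (Krylov and Priola, 2010, Theorem 2.8). By Itô's formula, $g_t(z)$ is the expectation of $g_0$ at time $t$ along (4) started at $z$. Hence $g_t\ge\inf g_0$.

Fix $f\in C_c^\infty$ and take $g_0=e^{f/p}$. The bounds just stated, together with $\nabla H\in L^1(\mu)$, justify the differentiation under the integral below. They also make the stochastic integral in the second step a martingale.

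*Step 1: Gross's computation.* Let $q=q(t)=1+(p-1)e^{2\theta t}$, so that $q'=2\rho m(q-1)$. Let $\nu_t$ be the probability measure proportional to $g_t^q\mu$. Expanding $\mu(\mathcal L(g_t^q))=0$ gives

$$\nu_t\Big(\frac{\mathcal Lg_t}{g_t}\Big)=-(q-1)\,\nu_t\big(\langle\nabla\log g_t,D\nabla\log g_t\rangle\big)\le-\frac{m(q-1)}{q^2}\,\mathrm{Fi}(\nu_t\|\mu).$$

Consequently, by the log-Sobolev inequality,

$$\begin{aligned}\frac{d}{dt}\Big[\frac1q\log\mu(g_t^q)\Big]&=\frac{q'}{q^2}\,\mathrm{KL}(\nu_t\|\mu)+\nu_t\Big(\frac{\mathcal Lg_t}{g_t}\Big)\\&\le\frac{m(q-1)}{q^2}\big(2\rho\,\mathrm{KL}(\nu_t\|\mu)-\mathrm{Fi}(\nu_t\|\mu)\big)\le0.\end{aligned}$$

Lemma 2.1, applied to $q(h)\log g_h$, and this monotonicity yield

$$\mu_0(\log g_h)\le\frac1{q(h)}\,\mathrm{KL}(\mu_0\|\mu)+\frac1p\log\mu(e^f). \tag{9}$$

*Step 2: the drift error.* The function $u_t=\log g_{h-t}$ satisfies $u_0=\log g_h$, $u_h=f/p$ and

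$$\partial_tu_t+\mathcal Lu_t=-\langle\nabla u_t,D\nabla u_t\rangle\le-m\|\nabla u_t\|^2.$$

Applying Itô's formula along (5) and completing the square, we obtain

$$\begin{aligned}\frac1p\,\mu_h(f)-\mu_0(\log g_h)&\le\mathbb E\int_0^h\Big(\langle\eta_t,\nabla u_t(Z_t)\rangle-m\|\nabla u_t(Z_t)\|^2\Big)dt\\&\le\frac1{4m}\int_0^h\mathbb E\|\eta_t\|^2dt.\end{aligned} \tag{10}$$

Add (9) and (10), multiply by $p$, and take the supremum over $f$ using (2). $\square$

### A.2 Proof of Theorem 4.3

Write $\mathrm{KL}_t=\mathrm{KL}(\tilde\mu_t\|\mu)$. We may assume $\mathrm{KL}_0<\infty$.

*Step 1: one iteration.* Let $t\le h\le1$ and $r_t=(1-e^{-\alpha t})/\alpha\in[0,t]$. Solving the linear system (6) gives

$$\tilde X_t-\tilde X_0=r_t\tilde Y_0-c_t\nabla U(\tilde X_0)+\xi_t,$$

where

$$c_t=\beta t+\gamma\int_0^tr_s\,ds,\qquad \xi_t=\sqrt2\,\sigma_xW_t^x+\sqrt2\,\sigma_y\int_0^tr_{t-s}\,dW_s^y.$$

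The noise $\xi_t$ is centered and independent of $(\tilde X_0,\tilde Y_0)$, with $\mathbb E\|\xi_t\|^2\le d(2\sigma_x^2+\sigma_y^2)t$. Also $c_t^2\le(\beta+\gamma/2)^2t^2\le\frac54(\beta^2+\gamma^2)t^2$. Set

$$\kappa=\frac1b+\frac{5(\beta^2+\gamma^2)L}{4a},$$

so that $r_t^2/b+c_t^2L/a\le\kappa t^2$ and $3\kappa+2\sigma_x^2+\sigma_y^2\le B$. By Cauchy-Schwarz and Lemma A.1,

$$\mathbb E\|\tilde X_t-\tilde X_0\|^2\le\kappa t^2\,\tilde\mu_0(\|G\|^2)+d(2\sigma_x^2+\sigma_y^2)t\le4\kappa t^2\,\mathrm{KL}_0+tBd.$$

On $[0,h]$, System (6) is (5) with $\eta_t=(\beta\Delta_t,\gamma\Delta_t)$, where $\Delta_t=\nabla U(\tilde X_t)-\nabla U(\tilde X_0)$. Thus $\|\eta_t\|^2\le2m\tau\|\tilde X_t-\tilde X_0\|^2$. Proposition 4.1 with $p=2$, together with $1+e^{2\theta h}\ge2e^{\theta h}$, gives

$$\mathrm{KL}_h\le\Big(e^{-\theta h}+\frac43\tau\kappa h^3\Big)\mathrm{KL}_0+\frac{\hat Bh^2}4. \tag{11}$$

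*Step 2: the constants.* The log-Sobolev inequality implies the Poincaré inequality with the same constant (Bakry et al., 2014, Proposition 5.1.3). Each coordinate $z_i$ therefore has variance at most $1/\rho$ under $\mu$. Integration by parts and Cauchy-Schwarz give

$$1=\operatorname{Cov}_\mu(z_i,\partial_iH)^2\le\frac{\mu\big((\partial_iH)^2\big)}{\rho}=\frac{\mu(\partial_{ii}H)}{\rho}.$$

Hence $\rho\le\min(aL,b)$, and so $\rho\kappa\le A$.

Put $s=\theta h\le1$. The condition $h^2\le\theta\rho/(8\tau A)$ now yields $\frac43\tau\kappa h^3\le s/6$. Since

$$e^{-s/2}-e^{-s}\ge\frac s2\,e^{-s}\ge\frac s6,$$

Inequality (11) implies (7). Iterating (7) and using

$$\sum_{k\ge0}e^{-ks/2}\le1+\frac2s\le\frac3{\theta h}$$

gives (8). $\square$
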